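# A Classification of Probabilistic Component Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) and canonical correlation analysis (CCA) each fit a Gaussian latent variable model by solving one eigenvalue problem. We find all models for which this works, when the noise covariance or its inverse ranges over an arbitrary linear space. There are four families. With a single factor there are two more, built from the quaternions and the octonions. For every other linear noise model the eigenvalue method is not even consistent. We also show that, among smooth noise models in which two factors are identifiable, only PCA has nested maximum likelihood solutions.

## 1 Introduction

PCA gives the maximum likelihood (ML) solution of a factor model with isotropic noise (Tipping and Bishop, 1999). CCA does the same when the noise consists of two independent blocks (Browne, 1979, Bach and Jordan, 2005). The two results are so alike that one expects a general principle, which would attach a component analysis to three or more views, to stationary noise, or to a graphical model. Yet the nearest relatives of these models are fitted iteratively, and no closed form is known for them (Browne, 1980, Cunningham and Ghahramani, 2015, Vargas et al., 2019). The negative evidence concerns individual models, such as the likelihood equations of degree 57 found by Drton et al. (2007) for one factor and four variables.

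In this paper, we determine how far the principle extends. We treat all the linear covariance and precision structures of Anderson (1970), with no assumption of symmetry or identifiability. The answer is a dichotomy: either the eigenvalue method maximizes the likelihood for every nonsingular sample covariance, or it fails on some population covariance of the model itself. We list the models of the first kind. The closest earlier classification that we know of is that of Jensen (1988), who found the models that are linear in both the covariance and its inverse. That problem involves no latent variables, and its solutions include any number of independent blocks.

Section 2 puts PCA and CCA in a common form. Section 3 states the classification, which is proved in Section 4. Section 5 treats nonlinear noise models and arbitrary sequential methods.

## 2 Review: probabilistic interpretations of PCA and CCA

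Let $\mathcal F$ be a family of $m\times m$ noise covariance matrices. The model with $d$ factors is

$$z\sim\mathcal N(0,I_d),\qquad x|z\sim\mathcal N(Wz+\mu,\Psi),\qquad W\in\mathbb R^{m\times d},\ \Psi\in\mathcal F.$$

Let $S\succ0$ be the sample covariance matrix. Once $\mu$ is set to the sample mean, ML estimation minimizes

$$\Delta(S,\Sigma)=\operatorname{tr}\Sigma^{-1}S-\log|\Sigma^{-1}S|-m\qquad\text{over}\qquad \Sigma=WW^\top+\Psi\succ0.$$

This is twice a Kullback-Leibler divergence, so it cannot increase under marginalization.

Let $\Psi_0$ be an ML estimate in the model with no factors, and consider the problem

$$S\xi_i=\lambda_i\Psi_0\xi_i,\qquad \lambda_1\geqslant\dots\geqslant\lambda_m. \tag{1}$$

We call $W\in\mathbb R^{m\times d}$ *spectral* if its columns lie in the span of $\Psi_0\xi_1,\dots,\Psi_0\xi_d$. In case of ties, any choice of $\Psi_0$ and of the eigenvectors is allowed. The results cited above imply the following.

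**Theorem 1** *If $\mathcal F$ consists of the isotropic covariance matrices, or of the block diagonal covariance matrices with two given blocks, then for every $S$ and $d$ some ML estimate of $W$ is spectral.*

In the first case Eq. (1) is PCA. In the second it is CCA, and the eigenvalues above one are $1+\rho_i$, where the $\rho_i$ are the nonzero canonical correlations. With more blocks, Eq. (1) is the MAXVAR version of multiset CCA (Kettenring, 1971).

When the noise covariance is *known*, a generalized eigenvalue problem always gives the ML loadings (Kalaitzis and Lawrence, 2012). What is special in Theorem 1 is that the noise may be estimated first, as if there were no factors.

## 3 Classification of linear noise models

### 3.1 Definitions

Let $\mathbb S^m$ be the space of symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}AB$ and the associated norm. A *linear noise model* is given by a subspace $L\subset\mathbb S^m$ that contains a positive definite matrix. It is of *covariance type* if $\mathcal F=\{\Psi\in L:\Psi\succcurlyeq0\}$, and of *precision type* if $\mathcal F=\{\Psi\succ0:\Psi^{-1}\in L\}$. For a given $d$, we say that the spectral method is:

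- *exact* if, for every $S\succ0$, some ML estimate of $W$ is spectral;
- *consistent* if every $S\succ0$ that belongs to the $d$-factor model can be written as $WW^\top+\Psi$ with $\Psi\in\mathcal F$ and $W$ spectral.

Exactness implies consistency. Both are preserved by a change of basis, which replaces $L$ by $TLT^\top$ with $T$ invertible. We call such models *equivalent*.

If the matrices in $L^\perp$ have a common null vector, then in a suitable basis $L$ constrains only an upper left block. The remaining variables are *free*. They are fitted perfectly, and can be dropped (covariance type) or regressed out (precision type) beforehand. We therefore assume that there are no free variables.

### 3.2 Six families

The following spaces $L$ appear in the classification.

- **(a) Isotropic noise:** the multiples of $I$, with $m\geqslant2$.
- **(b) Two views:** the symmetric matrices that commute with $J=\operatorname{diag}(I_{m_1},-I_{m_2})$, where $m_1,m_2\geqslant1$.
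- **(c) Circular noise:** the symmetric matrices that commute with the multiplication $J$ by $i$ on $\mathbb R^m=\mathbb C^p$. These are the complex Hermitian matrices.
- **(d) One constraint:** the matrices, partitioned into two blocks, that satisfy $\operatorname{tr}A_{11}=\operatorname{tr}A_{22}$.
- **(e) Quaternionic noise:** the quaternionic Hermitian matrices on $\mathbb R^m=\mathbb H^p$, with $p\geqslant2$.
- **(f) Octonionic noise:** the $16\times16$ matrices $\begin{pmatrix}\alpha I_8&M_o^\top\\M_o&\beta I_8\end{pmatrix}$, where $\alpha,\beta\in\mathbb R$ and $M_o$ is left multiplication by an octonion $o$.

In (a), (c), (e) and (f), every nonzero $u$ lies in a unique "line" $V(u)$, of real dimension $k=m,2,4,8$ respectively. In (a) this is the whole space. In (f) the lines are the graphs of the maps $M_o$, together with $\{0\}\times\mathbb R^8$. In the last three cases the lines cut the unit sphere into the Hopf fibrations.

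Let $P(u)$ be the orthogonal projection onto $V(u)$. These projections span $L$. The lines are *parallel*, meaning that $\|P(u)v\|$ is constant as $v$ ranges over the unit vectors of a line. Hence every $A\in L$ restricts, as a quadratic form, to a multiple of the identity on each line.

### 3.3 Main result

**Theorem 2** *Consider a linear noise model of either type, without free variables.*

*(i) The following are equivalent: the spectral method is consistent for $d=1$ and $d=2$; it is exact for every $d$; the model is equivalent to one of (a)–(d).*

*(ii) The following are equivalent: the spectral method is consistent for $d=1$; it is exact for $d=1$; the model is equivalent to one of (a)–(f).*

Outside family (d), the estimates have simple formulas. As shown in Section 4.2, whitening by $\Psi_0^{-1/2}$ preserves $L$ in these cases. We may thus take $\Psi_0=I$ and the $\xi_i$ orthonormal.

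**Theorem 3** *In (b) and (c), for any $d$ and with $\rho_i=\max\{\lambda_i-1,0\}$, an ML estimate is*

$$\widehat W=(\sqrt{2\rho_1}\,\xi_1,\dots,\sqrt{2\rho_d}\,\xi_d),\qquad \widehat\Psi=I-\sum_{i\leqslant d}\rho_i\big(\xi_i\xi_i^\top+J\xi_i\xi_i^\top J^\top\big). \tag{2}$$

*In (a), (c), (e) and (f), for $d=1$, an ML estimate is*

$$\widehat W=\sqrt{\frac{k(\lambda_1-1)}{k-1}}\;\xi_1,\qquad \widehat\Psi=I-\frac{\lambda_1-1}{k-1}P(\xi_1). \tag{3}$$

Cases (a) and (b) are known. In (c), the $\rho_i$ are the circularity coefficients (Eriksson and Koivunen, 2006), and the corresponding reduced-rank likelihood is used in signal processing (Hasija et al., 2017). The main content of Theorem 2 is that the list is complete.

**Corollary 1** *Suppose that the noise covariance, or its inverse, is required to vanish on the edges of a graph without isolated vertices, and is otherwise arbitrary. The spectral method is consistent for $d=1$ if and only if the graph is complete bipartite. In particular, it is inconsistent for three or more views of any dimensions.*

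**Proof** A complete bipartite graph gives (b). Conversely, $L$ contains every $e_ie_i^\top$, whereas (a), (c), (e) and (f) contain no matrix of rank one. Family (d) forces a single edge. In a model equivalent to (b), we have $ww^\top\in L$ only if $w$ lies in one of two complementary subspaces. The $e_i$ must therefore split into bases of these subspaces, and the graph is complete bipartite. ■

## 4 Proof of Theorem 2

For necessity, we compare two measures of the size of a weak factor, and show that consistency forces them to be proportional. We then differentiate this identity with respect to the noise covariance. The outcome is CCA or a fibration of the sphere, according to whether a certain quartic form is a perfect square.

To *normalize at* a positive definite $\Psi\in L$ means to replace $L$ by $\Psi^{-1/2}L\Psi^{-1/2}$. Then $I\in L$, so the elements of $L^\perp$ have zero trace. Let $\pi$ and $\pi^\perp$ be the orthogonal projections onto $L$ and $L^\perp$, and write

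$$G(w)=\pi^\perp(ww^\top),\qquad a\odot b=\tfrac12(ab^\top+ba^\top).$$

Note that $\langle G(w),G(v)\rangle=v^\top G(w)v$.

### 4.1 Consistency with one factor

Assume that the spectral method is consistent for $d=1$. If $L^\perp$ is spanned by one matrix, that matrix is nonsingular because there are no free variables. It is indefinite because it is orthogonal to a positive definite matrix. This gives (d). From now on, $\dim L^\perp\geqslant2$.

**Lemma 1** *Normalize at any positive definite element of $L$. If $G(w)\neq0$, then $G(w)=\gamma G(u)$, where $\gamma>0$ and $u$ is a unit eigenvector of $G(w)$ for its largest eigenvalue.*

**Proof** For the covariance type, take $S=I+\varepsilon ww^\top$. Since $\Delta(S,\Psi_0)\leqslant\Delta(S,I)=O(\varepsilon^2)$, we have $\Psi_0=I+O(\varepsilon)$. The likelihood equation $\pi(\Psi_0^{-1}(S-\Psi_0)\Psi_0^{-1})=0$ then gives

$$S-\Psi_0=\varepsilon G(w)+O(\varepsilon^2). \tag{4}$$

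Write $S=\Psi+w'w'^\top$ with $w'$ spectral. Applying $\pi^\perp$ gives $G(w)=\gamma_\varepsilon G(u_\varepsilon)$, where $u_\varepsilon=w'/\|w'\|$ and $\gamma_\varepsilon>0$. By Eq. (4), along a sequence $\varepsilon\to0$ the vector $u_\varepsilon$ tends to a leading eigenvector $u$ of $G(w)$. The leading eigenvalue $\langle G(w),G(u)\rangle$ is positive, because $G(w)$ is nonzero with zero trace. Hence $\gamma_\varepsilon$ has a finite positive limit.

For the precision type, take $S^{-1}=I-\varepsilon ww^\top$. Again $\Psi_0=I+O(\varepsilon)$. The likelihood equation is $\pi(S-\Psi_0)=0$, and $\Psi_0^{-1}\in L$ gives $\pi^\perp\Psi_0=O(\varepsilon^2)$. So Eq. (4) still holds. The matrix $\Psi^{-1}-S^{-1}$ is a positive multiple of $(S^{-1}w')(S^{-1}w')^\top$, and we conclude as before with $u_\varepsilon$ proportional to $S^{-1}w'$. ■

Let $Z=\{w:ww^\top\in L\}$.

**Lemma 2** *Almost every plane through the origin meets $Z$ in at most one line.*

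**Proof** Two linearly independent quadratic forms vanish on $Z$. Their greatest common divisor has degree at most one, and the two quotients are coprime. Hence $Z$ lies in the union of a hyperplane and an algebraic cone of codimension at least two. ■

Write $u\equiv w$ if $uu^\top-ww^\top\in L$. For positive definite $\Psi\in L$, our two measures of size are

$$\tau_\Psi(w)=\min_{u\equiv w}u^\top\Psi^{-1}u,\qquad \nu_\Psi(w)=\min_{Y\in ww^\top+L}\|\Psi^{-1/2}Y\Psi^{-1/2}\|.$$

Both vanish exactly on $Z$. The function $\nu_\Psi^2$ is a quartic form in $w$ whose coefficients are smooth in $\Psi$. After normalizing at $\Psi$ we drop the subscript, so that $\nu(w)=\|G(w)\|$.

**Lemma 3** *There is a positive, locally Lipschitz function $c$ such that $\tau_\Psi(w)=c(\Psi)\nu_\Psi(w)$ for all $\Psi$ and $w$.*

**Proof** Normalize at $\Psi$, let $w\notin Z$, and take $\gamma$ and $u$ from Lemma 1. The largest eigenvalue of $G(w)$ is $\nu(w)^2/\gamma$. Evaluating $G(w)$ on a shortest vector equivalent to $v$ gives

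$$\langle G(w),G(v)\rangle\leqslant\tau(v)\,\nu(w)^2/\gamma\qquad\text{for all }v.$$

With $v=w$ we get $\tau(w)\geqslant\gamma$. Equality holds because $\sqrt\gamma\,u\equiv w$. Thus the ratio $r=\tau/\nu$ satisfies

$$r(v)\geqslant r(w)\cos\angle(G(v),G(w))\qquad\text{for all }v,w\notin Z.$$

Exchanging $v$ and $w$ shows that $r(v)-r(w)=O(\|v-w\|^2)$ near $w$. So $r$ is locally constant outside $Z$. It is also even, so it is constant outside $Z$ on each plane given by Lemma 2. Hence $r(v)=r(w)$ for almost all pairs, and $r$ is constant.

Finally, $\Psi\preccurlyeq(1+t)\Psi'$ implies $\tau_{\Psi'}\leqslant(1+t)\tau_\Psi$. This gives the Lipschitz property. ■

Call $\Psi$ *regular* if $c$ is differentiable at $\Psi$. By Rademacher's theorem, regular points are dense.

**Lemma 4** *Normalize at a regular point. There is a matrix $B\in L$ with zero trace such that the following holds. If $w\notin Z$, $G=G(w)$, $\tau=\tau(w)$, and $u\equiv w$ satisfies $\|u\|^2=\tau$, then*

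$$Gu=\frac{\tau}{c^2}\,u,\qquad uu^\top=G+\tau B+\frac{c^2}{\tau}\,\pi(G^2). \tag{5}$$

*Moreover, the gradient of $\Psi\mapsto\tau_\Psi(w)$ at $I$, taken within $L$, is $-\pi(uu^\top)$.*

**Proof** By the previous proof, the largest eigenvalue of $G$ is $\nu^2/\tau=\tau/c^2$. The vector $u$ attains it, because $u^\top Gu=\nu^2$.

The function $u^\top\Psi^{-1}u-\tau_\Psi(w)$ is nonnegative and vanishes at $I$, where it is differentiable. This gives the gradient of $\tau_\Psi(w)$. In the same way, comparison with $\|\Psi^{-1/2}G\Psi^{-1/2}\|^2$ shows that the gradient of $\nu_\Psi(w)^2$ is $-2\pi(G^2)$.

Let $-B$ be the gradient of $\log c$. Differentiating Lemma 3 yields $\pi(uu^\top)=\tau B+\tau\pi(G^2)/\nu^2$. Adding $\pi^\perp(uu^\top)=G$ gives Eq. (5), and taking traces gives $\operatorname{tr}B=0$. ■

**Lemma 5** *If $\tau_\Psi$ is not a polynomial in $w$ at some regular point, then the model is equivalent to (b).*

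**Proof** Normalize at that point. The quartic form $\tau^2$ is not the square of a quadratic form $q$. Indeed, a semidefinite $q$ would make $\tau$ a polynomial, and an indefinite $q$ would make $Z=\{q=0\}$ contradict Lemma 2. Division by $t^2-\tau(w)^2$ therefore gives the following principle:

> $(*)$ A polynomial in $(w,t)$ that vanishes at $t=\tau(w)$ for all $w$ in a nonempty open set also vanishes at $t=-\tau(w)$ for all $w$.

*Step 1: $G(w)$ has rank two for $w\notin Z$.* By Eq. (5), the polynomial matrix $tG+\tau^2B+c^2\pi(G^2)$ has rank one at $t=\tau$. Applying $(*)$ to its minors shows that $uu^\top-2G$ has rank at most one. Its trace is $\tau$, so it equals $\bar u\bar u^\top$ with $\|\bar u\|^2=\tau$.

Since $G\neq0$, the vector $\bar u$ is not parallel to $u$. Since $u$ is an eigenvector of $G$, it follows that $\bar u\perp u$. The vectors $a=(u+\bar u)/\sqrt{2\tau}$ and $b=(u-\bar u)/\sqrt{2\tau}$ are thus orthonormal. As $G(u)=G$ and $G(\bar u)=-G$, we obtain

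$$G(w)=\tau\,a\odot b,\qquad G(a)+G(b)=0. \tag{6}$$

*Step 2: $G(a)=G(b)=0$ for all $w$ in a dense open set.* Suppose that $Y=G(a)\neq0$. By Eq. (6),

$$G(a\cos\theta+b\sin\theta)=Y\cos2\theta+(a\odot b)\sin2\theta.$$

So $Y+s\,a\odot b$ has rank at most two for every real $s$. In an orthonormal basis starting with $a,b$, this matrix is

$$\begin{pmatrix}K_s&R^\top\\R&Q\end{pmatrix},\qquad K_s=\begin{pmatrix}\|Y\|^2&s/2\\s/2&-\|Y\|^2\end{pmatrix}.$$

Hence $Q=RK_s^{-1}R^\top$, and letting $s\to\infty$ gives $Q=0$. As $K_s^{-1}$ is a multiple of $K_s$, the columns of $R$ satisfy $r_1r_1^\top=r_2r_2^\top$ and $r_1\odot r_2=0$. Thus $R=0$, and $aa^\top-bb^\top\in L^\perp$.

The forms $aa^\top-bb^\top$ and $a\odot b$ then take the same values at $w$ as at $u$. This implies $(a^\top w)^2+(b^\top w)^2=\tau$, that is,

$$4w^\top G(w)^2w=\tau(w)^3.$$

By $(*)$, the closed set on which this equation holds has empty interior.

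*Step 3: two orthogonal subspaces.* Take a small ball $\Omega$ in the set given by Step 2. The eigenvalues $\pm\tau/2$ of $G(w)$ are simple, so we can choose $a(w)$ and $b(w)$ continuously on $\Omega$. For $w,w'\in\Omega$, we may assume that $a^\top a'\neq0$ and $b^\top b'\neq0$, where primes refer to $w'$. Then

$$0=\langle G(a'),G(w)\rangle=\tau\,(a^\top a')(b^\top a').$$

So the span $E_1$ of the vectors $a(w)$ is orthogonal to the span $E_2$ of the vectors $b(w)$. The matrices $G(w)$, $w\in\Omega$, span $L^\perp$. Since there are no free variables, $E_1\oplus E_2=\mathbb R^m$, and $L^\perp$ consists of matrices with zero diagonal blocks.

*Step 4: $L^\perp$ contains all such matrices.* Identify each of them with its upper right block. For $p\in E_1$ and $q\in E_2$ we have $\pi^\perp(p\odot q)=G(p+q)/2$. By Step 1, $\pi^\perp$ therefore maps blocks of rank one to blocks of rank at most one.

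Let $q\perp b$, and suppose that $\pi^\perp(aq^\top)=yz^\top\neq0$. The block $ab^\top+yz^\top=\pi^\perp(a(b+q)^\top)$ has rank at most one, so $y\parallel a$ or $z\parallel b$. The second case is impossible, since it would give $\|yz^\top\|^2=\langle aq^\top,yz^\top\rangle=0$.

Hence $\pi^\perp$ preserves the space $\{aq^\top:q\in E_2\}$. Likewise it preserves $\{pb'^\top:p\in E_1\}$. So $ab'^\top$ is an eigenvector of the projection $\pi^\perp$. It is not orthogonal to $ab^\top\in L^\perp$, and therefore lies in $L^\perp$. These matrices span all blocks. ■

For the remaining case we use a classical theorem (Escobales, 1975, Ranjan, 1985, Gluck et al., 1987):

> *A fibration of the unit sphere of $\mathbb R^m$ by parallel great spheres of dimension $k-1$, with $2\leqslant k<m$, is an orthogonal image of the complex, quaternionic or octonionic Hopf fibration.*

**Lemma 6** *If $\tau_\Psi$ is a polynomial in $w$ at every regular point, then the model is equivalent to (a), (c), (e) or (f).*

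**Proof** By homogeneity and continuity, $\tau_\Psi$ is a quadratic form in $w$ for every $\Psi$. Normalize at a regular point, and let $u(w)$ be a shortest vector equivalent to $w$. By the gradient formula of Lemma 4, $\pi(uu^\top)$ is quadratic in $w$. So is $\pi^\perp(uu^\top)=G(w)$.

Thus $uu^\top$ is a matrix of quadratic forms with rank at most one. By unique factorization it equals $h(w)p(w)p(w)^\top$, where the polynomial vector $p$ has degree zero or one. Degree zero would give $\dim L^\perp\leqslant1$. Hence $u(w)=\pm Tw$ for a matrix $T$.

Since $Tw\equiv w$, every $H\in L^\perp$ satisfies $H=T^\top HT$. There are no free variables, so $T$ is invertible. Every vector is therefore shortest in its class, and Eq. (5) holds with $\tau=1$ for every unit vector $u$.

For unit $u$, let $A=A(u)=\pi(uu^\top)$, and put $\alpha=1-1/c^2$. Then

$$\operatorname{tr}A=1,\qquad \|A\|^2=\alpha,\qquad Au=\alpha u.$$

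For unit $v$ we have $v^\top A(u)v=\langle A(u),A(v)\rangle\leqslant\alpha$, so $A\preccurlyeq\alpha I$. Eq. (5) reads $A=B+c^2\pi(G^2)$, where $G^2=(1-2\alpha)uu^\top+A^2$. Taking the inner product with $A$ gives

$$(1-\alpha)\,u^\top Bu=\alpha^2-\operatorname{tr}A^3=\operatorname{tr}A^2(\alpha I-A)\geqslant0.$$

So $B$ is positive semidefinite with zero trace, and $B=0$. It follows that all eigenvalues of $A$ equal $0$ or $\alpha$. Hence $k=1/\alpha$ is an integer, $k\geqslant2$, and $P(u)=kA(u)$ is the orthogonal projection onto a $k$-dimensional subspace $V(u)$ containing $u$.

For unit $u$ and $v$ we now have

$$\|P(u)-P(v)\|^2=2k\big(1-\|P(u)v\|^2\big).$$

This identity shows that the subspaces $V(u)$ partition the sphere and are parallel. It also shows that $u\mapsto P(u)$ has constant rank $m-k$, so the partition is a smooth fibration. The matrices $P(u)$ span $L$. If $k=m$ we obtain (a). Otherwise the theorem quoted above gives (c), (e) or (f). ■

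### 4.2 Maximum likelihood estimates

**Proof of Theorem 3** In these families, $L$ contains $I$ and is closed under squaring. It is therefore closed under inverses, positive square roots and the products $\Psi A\Psi$. So the two types have the same positive definite members, and singular noise is covered by continuity. The likelihood equation for $\Psi_0^{-1}$ gives $\Psi_0=\pi(S)$. Whitening preserves $L$, and we assume that $\pi(S)=I$.

*Eq. (2).* Here $S-I$ anticommutes with $J$, so $J\xi_i$ is an eigenvector of $S$ with eigenvalue $2-\lambda_i$. The stated estimate is thus feasible, with $\Delta=-\sum_{i>d}\log(1-\rho_i^2)$.

For the lower bound, split $\mathbb C^m$ into the two eigenspaces $E_+$ and $E_-$ of $J$. Elements of $L$ are block diagonal. The matrix $S$ has identity diagonal blocks, and the nonzero singular values of its off-diagonal block are the nonzero $\rho_i$.

Given $\Sigma=WW^\top+\Psi$, restrict both matrices to $E_+'\oplus E_-$, where $E_+'$ is the part of $E_+$ orthogonal to the columns of $W$. Restriction does not increase $\Delta$, which is also a divergence between complex Gaussians. The restriction $\Sigma'$ is block diagonal, so

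$$\Delta(S,\Sigma)\geqslant\Delta(S',\Sigma')=\Delta(I,\Sigma')-\log|S'|\geqslant-\sum_i\log(1-\rho_i'^2),$$

where the $\rho_i'$ are the singular values of the restricted block. Since $E_+'$ has codimension at most $d$, interlacing gives $\rho_i'\geqslant\rho_{i+d}$.

*Eq. (3).* Write $\Sigma^{-1}=\Psi^{-1}-tvv^\top$ with $\|v\|=1$ and $t\geqslant0$, and let $\theta=v^\top\Psi v$. Since $\operatorname{tr}\Psi^{-1}S=\operatorname{tr}\Psi^{-1}$,

$$\Delta(S,\Sigma)+\log|S|=\Delta(I,\Psi)-t\,v^\top Sv-\log(1-t\theta).$$

We have $v^\top Sv\leqslant\lambda_1$, and restriction to $V(v)$ gives $\Delta(I,\Psi)\geqslant\Delta(I_k,\theta I_k)$. For given $t$ and $\theta$, both bounds are attained by $v=\xi_1$ and $\Psi=I+(\theta-1)P(\xi_1)$.

Let $\sigma=\theta/(1-t\theta)\geqslant\theta$ be the resulting eigenvalue of $\Sigma$ at $\xi_1$. As $\operatorname{tr}P(\xi_1)S=k$, it remains to minimize

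$$\frac{\lambda_1}{\sigma}+\log\sigma+\frac{k-\lambda_1}{\theta}+(k-1)\log\theta.$$

The minimizer is $\sigma=\lambda_1$ and $\theta=(k-\lambda_1)/(k-1)$. It is feasible because $1\leqslant\lambda_1<k$. ■

**Lemma 7** *In family (d), the spectral method is exact for every $d$.*

**Proof** Let $H$ span $L^\perp$. We may assume that $S\notin\mathcal F$, since otherwise $W=0$ is optimal.

For the precision type, choose a basis in which $\Psi_0=I$. By the likelihood equation we may take $H=S-I$, so $\operatorname{tr}S=m$. Then $\langle H,S^{-1}\rangle<0<\xi_1^\top H\xi_1$. Hence $\Psi^{-1}=S^{-1}+t\xi_1\xi_1^\top$ lies in $L$ for some $t>0$. This gives a perfect fit with one spectral factor.

For the covariance type, choose a basis in which $S=I$ and $H=\operatorname{diag}(h_1,\dots,h_m)$, with $h_1\geqslant\dots\geqslant h_m$ and $\operatorname{tr}H>0$. The likelihood equation is $\Psi_0^{-2}-\Psi_0^{-1}=\kappa H$, and its inner product with $I-\Psi_0$ shows that $\kappa>0$. So if $H$ has $p$ positive eigenvalues, then $e_1,\dots,e_p$ are leading eigenvectors in Eq. (1), in this order.

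Let $d'=\min\{d,p\}$. If $\sum_{i>d'}h_i\leqslant0$, then $I-s\sum_{i\leqslant d'}e_ie_i^\top\in\mathcal F$ for some $s\in(0,1]$, and the fit is perfect.

Otherwise $d<p$. For $K\in\mathbb S^{m-d}$, define

$$\phi(K)=\inf\{\Delta(I,\Gamma):\Gamma\succ0,\ \operatorname{tr}K\Gamma\leqslant0\}.$$

This is a nondecreasing function of the eigenvalues of $K$.

Let $\Sigma$ be in the model. Then $\operatorname{tr}H\Sigma=\operatorname{tr}HWW^\top$ and $WW^\top\preccurlyeq\Sigma$. So the trace of $\Sigma^{1/2}H\Sigma^{1/2}$ is at most the sum of its $d$ largest eigenvalues, which are positive. Let $\Pi$ project onto its other $m-d$ eigenvectors, and put $\Gamma=\Sigma^{1/2}\Pi\Sigma^{1/2}$, with range $F$. Then $\operatorname{tr}H\Gamma\leqslant0$, and $\Gamma$ is the conditional covariance under $\Sigma$ given the component in $F^\perp$. The chain rule for the divergence and interlacing give

$$\Delta(I,\Sigma)\geqslant\phi(H|_F)\geqslant\phi(\operatorname{diag}(h_{d+1},\dots,h_m)).$$

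The last infimum is attained at some $\widehat\Gamma$, since $h_m<0$. The constraint is active there, because the only unconstrained stationary point, $I$, is infeasible. The bound is therefore attained by $W=(e_1,\dots,e_d)$ and $\Psi=\operatorname{diag}(0,\widehat\Gamma)\in\mathcal F$. ■

### 4.3 Two factors

It remains to separate the two lists.

**Lemma 8** *In families (e) and (f), the spectral method is inconsistent for $d=2$.*

**Proof** Here $4\leqslant k<m$, and $\pi(uu^\top)=P(u)/k$ for unit $u$. Take orthonormal $u,v$ with $v$ close to $V(u)$ but not in it, and let

$$H=uu^\top+vv^\top-\tfrac1k\big(P(u)+P(v)\big)\in L^\perp.$$

Then $S=I+H$ belongs to the two-factor model, and $\Psi_0=I$. The rank of $H$ is at least $2k-2>k$. Its eigenvalues are close to $1-2/k$ (twice), to $-2/k$ ($k-2$ times), and to zero.

Consistency would give

$$H=\sum_{i=1}^2\gamma_i\big(u_iu_i^\top-\tfrac1kP(u_i)\big),$$

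with $\gamma_i\geqslant0$ and with $u_1,u_2$ an orthonormal basis of a plane invariant under $H$. The rank bound forces $\gamma_1,\gamma_2>0$ and $V(u_1)\neq V(u_2)$.

By invariance, $P(u_2)u_1$ lies in the plane. It is orthogonal to $u_2$, so $u_1$ is an eigenvector of $P(u_2)$, necessarily with eigenvalue zero. As the lines are parallel, $V(u_1)\perp V(u_2)$.

Thus $H$ has the eigenvalues $\gamma_i(1-1/k)$ once each, and $-\gamma_i/k$ with multiplicity $k-1$ each. Both $\gamma_i$ must then be close to $(k-2)/(k-1)$. This produces $2k-2$ negative eigenvalues bounded away from zero, whereas $H$ has only $k-2$. ■

Section 4.1 shows that consistency for $d=1$ leaves only (a)–(f), and Lemma 8 removes (e) and (f) when $d=2$. Theorems 1 and 3 and Lemma 7 give exactness in the stated cases. This proves Theorem 2.

## 5 Nonlinear noise and sequential methods

One might hope to escape Theorem 2 by using a different eigenvalue problem, a deflation scheme, or a nonlinear noise model. Any component analysis produces an ordered list of directions that does not depend on $d$. We now show that this property alone is very restrictive.

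Let $\mathcal M$ be a connected, smooth, embedded submanifold of the positive definite matrices, closed under positive scaling, and let $\mathcal F$ be its closure.

- *Two factors are identifiable* if, for almost every $(\Psi,W)\in\mathcal M\times\mathbb R^{m\times2}$, the matrix $WW^\top+\Psi$ determines $\Psi$ within the two-factor model.
- The ML solutions are *nested* if, for every $S\succ0$, there are vectors $w_1,w_2$ such that, for $d=1,2$, some ML estimate of $W$ has its columns in the span of $w_1,\dots,w_d$.

**Theorem 4** *If two factors are identifiable and the ML solutions are nested, then $\mathcal M=\{\sigma^2\Psi_*:\sigma>0\}$ for a fixed $\Psi_*$. That is, the model is probabilistic PCA in a fixed basis.*

**Proof** Identifiability forces $m\geqslant3$. By the constant rank theorem, it also forces the map $(\Psi,X)\mapsto\Psi+X$, with $X\succcurlyeq0$ of rank two, to be an immersion on a dense open set. By Fubini's theorem, we can choose $\Psi$ so that this map is an immersion at some $X$, and $\Psi+X$ has a unique decomposition for almost every $X$.

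Change basis so that $\Psi=I$. Let $L$ be the tangent space of $\mathcal M$ at $I$, which contains $I$. For almost every plane $E$, the map $\pi^\perp$ is injective on the span of $E\odot\mathbb R^m$, since this algebraic condition holds for one plane.

*Step 1: weak factors.* For almost every $E$ and almost every $X\succcurlyeq0$ with range $E$, the matrix $S=I+\varepsilon X$ has a unique two-factor decomposition along a sequence $\varepsilon\to0$. By nestedness, there is a one-factor ML estimate $\Sigma_\varepsilon=\Psi_\varepsilon+w_\varepsilon w_\varepsilon^\top$ with $w_\varepsilon\in E$. Comparison with $I$ gives $\Sigma_\varepsilon=I+O(\varepsilon)$.

A nonzero limit point $w_0$ of $w_\varepsilon$ would give $I-w_0w_0^\top\in\mathcal F$, and hence a second decomposition of $S$. So $w_\varepsilon\to0$ and $\Psi_\varepsilon\to I$. Then $\pi^\perp\Psi_\varepsilon=O(\|\Psi_\varepsilon-I\|^2)$, and injectivity gives $\|w_\varepsilon\|^2=O(\varepsilon)$. Let $w\in E$ be a limit point of $w_\varepsilon/\sqrt\varepsilon$.

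Within $O(\varepsilon)$ of $I$, we have $\Delta(S,\Sigma)=\frac12\|S-\Sigma\|^2+O(\varepsilon^3)$. So, along the subsequence, the optimal value is at least

$$\tfrac12\varepsilon^2\|\pi^\perp(X-ww^\top)\|^2+o(\varepsilon^2).$$

For any $y\in\mathbb R^m$, the same expression with $y$ in place of $w$ is achieved by the loading $\sqrt\varepsilon\,y$ and a noise matrix $I+\varepsilon\pi(X-yy^\top)+O(\varepsilon^2)$ in $\mathcal M$. Hence $w$ minimizes $\|\pi^\perp(X-yy^\top)\|$ over all $y$, and

$$\pi^\perp(X-ww^\top)\ \perp\ w\odot\mathbb R^m. \tag{7}$$

If $X$ approaches $w_*w_*^\top$ with $w_*\in E$, then $w$ approaches $\pm w_*$, by injectivity. The pairs $(w,E)$ obtained in this way are therefore dense among all pairs with $w\in E$.

*Step 2: the tangent space.* For $w$ in a dense open set, $z\mapsto\pi^\perp(w\odot z)$ is injective. For such $w$, let $\Gamma_w(Y)$ be the minimizer of $\|\pi^\perp(Y-w\odot z)\|$ over $z\in\mathbb R^m$. This map is linear in $Y$ and continuous in $w$. It vanishes on $L$, and $\Gamma_w(w\odot z)=z$.

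Eq. (7) says that $\Gamma_w(X-ww^\top)=0$. Let $w,v$ be a basis of $E$, and write $X-ww^\top=\gamma vv^\top+w\odot z$ with $z\in E$. Then $\gamma\Gamma_w(vv^\top)+z=0$. We have $\gamma\neq0$, since otherwise $X=ww^\top$. By density and continuity, $\Gamma_w(vv^\top)$ lies in the span of $w$ and $v$ whenever $\Gamma_w$ is defined.

Fix such a unit vector $w$, and let $Q=I-ww^\top$. On $w^\perp$, the quadratic map $v\mapsto Q\Gamma_w(vv^\top)$ is always parallel to $v$. It therefore equals $(f^\top v)v$ for some $f\in w^\perp$, by the divisibility argument familiar from Beltrami's theorem on geodesic maps. By linearity, $Q\Gamma_w(QAQ)=QAf$ for all $A\in\mathbb S^m$. Since

$$A=QAQ+w\odot\big(2QAw+(w^\top Aw)w\big),$$

we obtain $Q\Gamma_w(A)=QA(f+2w)$.

Taking $A=I\in L$ gives $f=0$. Then every $A\in L$ satisfies $QAw=0$, so it has a dense set of eigenvectors and is a multiple of $I$. Thus $\mathcal M$ is a connected cone of dimension one. ■

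Theorem 4 applies to factor analysis with at least five variables (Anderson and Rubin, 1956). It also applies to three or more views of dimension at least two. There the blocks of a generic $X=WW^\top$ satisfy $X_{ii}=X_{ij}X_{lj}^{+}X_{li}$ for distinct $i,j,l$, where $+$ denotes the pseudoinverse, and this gives identifiability. In these models no method that extracts an ordered list of components can maximize the likelihood for all $S$ and $d$.

The theorem also explains a feature of the solution of Bach and Jordan (2005), in which the loadings are determined only up to a factorization of the matrix of canonical correlations. Such a loss of identifiability is unavoidable in any probabilistic component analysis of this kind other than PCA. Noise models that are both nonlinear and unidentifiable are covered by neither Theorem 2 nor Theorem 4, and we leave their classification open.
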